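# SHARP CONVERGENCE RATES FOR AN ITERATIVE LAVRENTIEV REGULARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morigi, Reichel, and Sgallari showed that Lavrentiev regularization converges when the residual norm is set to $\varepsilon^s$, where $\varepsilon$ is the noise level and $0<s<1$. Their theorem concerns the exact regularized solution and states no rate. We determine the order of the worst-case error of the vector that their first Lanczos method returns in exact arithmetic. Consider positive semidefinite operators $H$ whose $j$th eigenvalue is at most $j^{-a}$, $a\ge0$, and solutions $H^\mu w$ with $\|w\|\le1$, $\mu>0$. The order is $\varepsilon^{s\mu/(\mu+1)}$ for $s<s_*$ and $\varepsilon^{\min\{s\mu/(\mu+1),\,1-s\}}$ for $s>s_*$, where $s_*=1-1/(2(a+2)(\mu+1))$. For smooth solutions the iteration can therefore pass the saturation rate $\varepsilon^{1/2}$ of Lavrentiev regularization. If the iteration is stopped by a Gauss–Radau weight, which amounts to a rule of Hanke, then $s=1$ is admissible and gives the optimal order for every $\mu>0$.

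*AMS subject classification:* 65J20, 65F22, 65F10.

*Key words:* Ill-posed problem, Lavrentiev regularization, Lanczos process, Gauss quadrature, discrepancy principle, saturation.

## 1 Introduction

Let $H$ be a bounded, self-adjoint, positive semidefinite operator on a real Hilbert space, for instance a symmetric positive semidefinite matrix. We wish to recover a vector $\hat x$, orthogonal to the null space of $H$, from

$$g=H\hat x+e,\qquad \|e\|\le\varepsilon, \tag{1.1}$$

where $\varepsilon>0$ is known. Lavrentiev regularization approximates $\hat x$ by $x_\beta=(H+\beta^{-1}I)^{-1}g$ with $\beta>0$. Its accuracy is usually measured under the source condition

$$\hat x=H^\mu w,\qquad \|w\|\le1,\qquad \mu>0, \tag{1.2}$$

for which the best order that any method can guarantee is $\varepsilon^{\mu/(\mu+1)}$; see [3].

Morigi, Reichel, and Sgallari [11, Theorem 2.2] choose $\beta$ from $\|Hx_\beta-g\|=\varepsilon^s$, $0<s<1$, and prove that $x_\beta\to\hat x$ as $\varepsilon\searrow0$. Their algorithms, however, return a Galerkin approximation $x_\ell$ from a Krylov subspace, to which the theorem does not apply. In many of their experiments $x_\ell$ is markedly more accurate than $x_\beta$.

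The behavior of $x_\beta$ is well understood. George and Nair [4] give rates for related discrepancy principles, and Hofmann, Kaltenbacher, and Resmerita [8] prove convergence for thresholds of order $\varepsilon^s$ and nonlinear monotone operators. The rule of Raus gives the optimal order for $\mu\le1$; see Nair and Tautenhahn [12]. Its error is at most a constant multiple of

$$R(\varepsilon)=\inf_{b>0}\left\{\|(I+bH)^{-1}\hat x\|+b\varepsilon\right\}.$$

If $H$ is not surjective, then no choice of $\beta$ improves on $R(\varepsilon)$ by more than a constant factor for the worst noise, and the rate $o(\varepsilon^{1/2})$ forces $\hat x=0$; see Plato [14].

Without the shift $\beta^{-1}I$, Krylov methods do not saturate under (1.2). Nemirovskii [13] and Hanke [6] prove this for minimal residual iterations stopped by the discrepancy principle. For the Galerkin iteration, Hanke [6, 7] shows that this principle fails and gives another stopping rule that is order optimal. Blanchard and Mathé [1] treat general source conditions, and Hucker and Reiß [9] treat random noise. Gerth and Soodhalter [5] relate shifted and unshifted iterates for a fixed shift. These papers do not cover the method of [11], which combines a data-dependent shift with a test on the Galerkin residual.

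Our main result, Theorem 2.1, gives matching upper and lower bounds for the worst-case error of Method 1 of [11] under (1.2), for any prescribed bound on the eigenvalues. It locates, up to constant factors, the threshold at which the behavior of the method changes. For example, let $\|H\|\le1$ and $\mu=3$. The error is then $O(\varepsilon^{3s/4})$ for $s<15/16$, which for $s>2/3$ is beyond the reach of $x_\beta$ with any parameter choice. For $15/16<s<1$ the worst-case order drops to $\varepsilon^{1-s}$. We also prove convergence of the computed solution for every $\hat x$ and every $0<s<1$. Finally, we carry Hanke's rule over to the shifted iteration, which permits $s=1$.

Section 2 describes the method and states the main result. Section 3 derives two estimates from Gauss quadrature, and Section 4 uses them to bound the error. The examples of Section 5 supply the lower bounds, and Section 6 discusses the scope of the results.

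## 2 The parameter choice method and its worst-case error

Let $E_\theta$ be the spectral projector of $H$ for $[0,\theta]$, and put $d\nu(t)=d\|E_tg\|^2$ and $g_0=E_0g$. Then $\|g_0\|\le\varepsilon$. After $\ell$ Lanczos steps with initial vector $g$ we have

$$HV_\ell=V_\ell T_\ell+f_\ell e_\ell^T,$$

where $e_j$ denotes an axis vector, $T_\ell$ is tridiagonal, and the columns of $V_\ell$ are an orthonormal basis of $\mathcal K_\ell=\operatorname{span}\{g,\dots,H^{\ell-1}g\}$. The process ends if $f_\ell=0$. Define

$$x_\ell(\beta)=\|g\|V_\ell(T_\ell+\beta^{-1}I)^{-1}e_1,\qquad \phi_\ell(\beta)=\|g\|^2e_1^T(\beta T_\ell+I)^{-2}e_1=\frac{\|x_\ell(\beta)\|^2}{\beta^2}.$$

We use the following standard facts; see [11, Section 3] and [15]. The eigenvalues of $T_\ell$ are simple and are the nodes of the $\ell$-point Gauss rule for $\nu$, which is exact for polynomials of degree at most $2\ell-1$. If $f_\ell\neq0$, then $T_\ell$ is positive definite. If $f_\ell=0$, then the rule coincides with $\nu$. In both cases

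$$\phi_\ell(\beta)\le\|(\beta H+I)^{-1}g\|^2. \tag{2.1}$$

Thus $\phi_\ell$ decreases from $\|g\|^2$ to $0$ when $T_\ell$ is positive definite, and to $\|g_0\|^2$ otherwise. For $0<\delta<\|g\|$, the equation

$$\phi_\ell(\beta)=\delta^2 \tag{2.2}$$

therefore has a unique root $\beta_\ell$, provided that $\delta>\varepsilon$ or that $T_\ell$ is positive definite. We write $x_\ell=x_\ell(\beta_\ell)$ and $x_0=0$.

Fix $\eta>1$ and $\delta>\varepsilon$. *Method 1* returns $x_0$ if $\|g\|\le\delta$. Otherwise it returns the first $x_\ell$, $\ell\ge1$, with

$$\|Hx_\ell-g\|\le\eta\delta. \tag{2.3}$$

The choice in [11] is $\delta=\varepsilon^s$. Throughout, $\kappa=\min\{1,(\eta^2-1)^{1/2}\}$.

Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be positive numbers, and consider operators with

$$\operatorname{rank}(I-E_{\sigma_j})<j,\qquad j=1,2,\dots. \tag{2.4}$$

For a matrix, this says that the $j$th largest eigenvalue is at most $\sigma_j$. For $\sigma_j\equiv1$ it says only that $\|H\|\le1$. Let $W(\varepsilon,\delta)$ be the supremum of the error of Method 1 over all $H,\hat x,g$ that satisfy (1.1), (1.2), and (2.4). Let $N=N(\varepsilon)$ be the smallest positive integer with

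$$(\sigma_N/N^2)^{\mu+1}\le\varepsilon. \tag{2.5}$$

The symbol $\asymp$ denotes inequalities in both directions up to positive constant factors.

**Theorem 2.1.** *Let $\mu>0$ and $\eta>1$. There is a $\delta_0>0$, depending only on $\mu$, $\eta$, and $\sigma_2$, such that for $0<2\varepsilon\le\delta\le\delta_0$,*

$$W(\varepsilon,\delta)\asymp\delta^{\mu/(\mu+1)}\qquad\text{if}\quad \kappa\delta\ge2\varepsilon\sqrt{(\mu+3)N}, \tag{2.6}$$

$$W(\varepsilon,\delta)\asymp\delta^{\mu/(\mu+1)}+\frac{\varepsilon}{\delta}\qquad\text{if}\quad 7\eta\delta\le\varepsilon\sqrt N. \tag{2.7}$$

*The constants depend only on $\mu$ and $\eta$. In case (2.6) the method takes fewer than $(\mu+3)N$ steps. The lower bounds are attained by matrices, with $\|\hat x\|\ge2^{-\mu-3}$.*

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

**Corollary 2.2.** *Let $\sigma_j=j^{-a}$ with $a\ge0$, and put*

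$$s_*=1-\frac1{2(a+2)(\mu+1)}.$$

*Then, as $\varepsilon\searrow0$,*

$$W(\varepsilon,\varepsilon^s)\asymp\begin{cases}\varepsilon^{s\mu/(\mu+1)},&0<s<s_*,\\[2pt] \varepsilon^{\min\{s\mu/(\mu+1),\,1-s\}},&s_*<s<1.\end{cases}$$

*If instead the $\sigma_j$ decay geometrically, then the first formula holds for all $0<s<1$.*

*Proof.* In the first case $N=\lceil\varepsilon^{-1/((a+2)(\mu+1))}\rceil$, so that $\varepsilon\sqrt N\asymp\varepsilon^{s_*}$. In the second case $N=O(\log(1/\varepsilon))$. Apply Theorem 2.1. □

## 3 Lanczos polynomials and Gauss quadrature

To state bounds that need no source condition, we introduce

$$\Omega(\delta)=\inf_{b>0}\left\{\|\exp(-bH)\hat x\|+b\delta\right\}.$$

This function is nondecreasing, and it tends to zero with $\delta$ because $E_0\hat x=0$. Since $\exp(-bt)\le(1+bt)^{-1}$, we have $\Omega\le R$. Under (1.2), the choice $b=\delta^{-1/(\mu+1)}$ gives

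$$\Omega(\delta)\le(1+\mu^\mu)\,\delta^{\mu/(\mu+1)}. \tag{3.1}$$

Fix $\ell\ge1$ and $\beta>0$, and put $\lambda=1/\beta$. Let $\theta_1<\dots<\theta_\ell$ be the eigenvalues of $T_\ell$, and define

$$S_\ell=\sum_{i=1}^\ell\frac1{\theta_i}\in(0,\infty],\qquad p(t)=\prod_{i=1}^\ell\frac{\theta_i-t}{\theta_i+\lambda},\qquad q(t)=\frac{1-p(t)}{t+\lambda}.$$

The polynomial $p$ is $\nu$-orthogonal to all polynomials of lower degree, and $p(-\lambda)=1$. Hence the Galerkin solution $x=x_\ell(\beta)$ and its residual $r=g-(H+\lambda I)x$ satisfy

$$x=q(H)g,\qquad r=p(H)g\perp\mathcal K_\ell,\qquad \|Hx-g\|^2=\phi_\ell(\beta)+\|r\|^2. \tag{3.2}$$

If $f_\ell=0$, then $r=0$.

Let $\pi_0=1$ and, when $f_j\ne0$, let $\pi_j(t)=\det(I-tT_j^{-1})$. The numbers $c_j=\|\pi_j(H)g\|$ are the residual norms of the unshifted conjugate gradient method. For $f_\ell\ne0$ we have $p=p(0)\pi_\ell$, and so

$$\|r\|=p(0)c_\ell,\qquad 0<p(0)<1. \tag{3.3}$$

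We also need the minimal residual norms

$$m_k=\min\{\|P(H)g\|:\ \deg P\le k,\ P(0)=1\}=\min_{y\in\mathcal K_k}\|Hy-g\|,$$

where $\mathcal K_0=\{0\}$. When $\pi_0,\dots,\pi_k$ are defined, the admissible polynomials $P$ are their affine combinations. Orthogonality then gives the minimum and the minimizer $P_k$:

$$m_k^{-2}=\sum_{j=0}^kc_j^{-2},\qquad P_k=\sum_{j=0}^k\frac{m_k^2}{c_j^2}\,\pi_j. \tag{3.4}$$

This relation is classical; see [2, 6]. Note that $P_k\ge1$ on the negative axis, because each $\pi_j$ has this property.

The next two proofs split the spectrum near the smallest zero of an orthogonal polynomial. This device is due to Nemirovskii [13] and is used extensively in [1, 6, 9].

**Proposition 3.1.** *Suppose that $m_{\ell-1}\ge\tau\varepsilon$ with $\tau>1$. Then $T_\ell$ is positive definite and $\varepsilon S_\ell\le C_\tau\Omega(\varepsilon)$, where $C_\tau$ depends only on $\tau$.*

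*Proof.* Put $u(t)=\prod_{i=2}^\ell(1-t/\theta_i)$, so that $\tau^2\varepsilon^2\le\int u^2d\nu$. If $\theta_1=0$, then $f_\ell=0$ and the integral equals $\|g_0\|^2\le\varepsilon^2$, which is impossible. Thus $\theta_1>0$.

Let $K=\tau/(\tau-1)$ and $S'=S_\ell-1/\theta_1$. We construct a polynomial $P$ of degree at most $2\ell-1$ that agrees with $u^2$ at all nodes and satisfies

$$P(t)\le\tau\exp\left(-\frac{tS_\ell}{K+1}\right),\qquad t\ge0. \tag{3.5}$$

If $\ell=1$ or $\theta_2\ge K\theta_1$, take $P(t)=\tau\,(1-t/(K\theta_1))\,u(t)^2$. It has the required values at the nodes because $\tau(1-1/K)=1$. It is nonpositive for $t\ge K\theta_1$. On $[0,K\theta_1]$ all its linear factors are nonnegative, and $1-y\le\exp(-y)$ gives $P(t)\le\tau\exp(-tS_\ell/K)$.

If $\theta_2<K\theta_1$, take

$$P(t)=\frac{\theta_2-\theta_1}{\theta_2-t}\,u(t)^2=\Big(1-\frac{\theta_1}{\theta_2}\Big)\Big(1-\frac t{\theta_2}\Big)\prod_{i=3}^\ell\Big(1-\frac t{\theta_i}\Big)^2.$$

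This polynomial also has the required values. It is nonpositive for $t\ge\theta_2$ and is at most $\exp(-tS')$ on $[0,\theta_2]$. Since $1/\theta_1<K/\theta_2\le KS'$, we have $S_\ell\le(K+1)S'$, and (3.5) follows.

The Gauss rule gives $\int u^2d\nu=\int P\,d\nu$. With $b_0=S_\ell/(4K+4)$, we obtain $\sqrt\tau\,\varepsilon\le\|\exp(-2b_0H)g\|$. By (1.1),

$$(\sqrt\tau-1)\varepsilon\le\|H\exp(-2b_0H)\hat x\|\le b_0^{-1}\|\exp(-b_0H)\hat x\|.$$

Therefore $b_0\varepsilon\le\|\exp(-bH)\hat x\|/(\sqrt\tau-1)$ for $b\le b_0$, while $b_0\varepsilon\le b\varepsilon$ for $b\ge b_0$. It follows that $b_0\varepsilon\le\max\{1,(\sqrt\tau-1)^{-1}\}\,\Omega(\varepsilon)$. □

**Proposition 3.2.** *Let $x=x_\ell(\beta)$ and $M=\min\{\beta,S_\ell\}$. For every $\theta>0$,*

$$\|E_\theta(x-\hat x)\|\le\tfrac32\|E_\theta\hat x\|+\tfrac32\varepsilon M. \tag{3.6}$$

*If $T_\ell$ is positive definite and $0<\theta\le1/S_\ell$, then also*

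$$\|(I-E_\theta)(x-\hat x)\|\le\frac{\varepsilon+\phi_\ell(\beta)^{1/2}+4m_\ell}{\theta}. \tag{3.7}$$

*Proof.* On $[0,\theta_1]$, each factor $1-(t+\lambda)/(\theta_i+\lambda)$ of $p$ lies in $[0,1]$. Hence $0\le1-p(t)\le\min\{1,(t+\lambda)S_\ell\}$ there. Define $\tilde q(t)=q(t)$ for $t\le\theta_1$ and $\tilde q(t)=1/(t+\lambda)$ for $t>\theta_1$. Since $1/(\theta_1+\lambda)\le M$, we have $0\le\tilde q\le M$ and $0\le t\tilde q(t)\le1$ on $[0,\infty)$. By (3.2),

$$x-\hat x=\tilde q(H)e-(I-H\tilde q(H))\hat x-v,\qquad v=(I-E_{\theta_1})(H+\lambda I)^{-1}r.$$

After application of $E_\theta$, the first two terms contribute at most $\varepsilon M+\|E_\theta\hat x\|$. If $\theta\le\theta_1$, then $E_\theta v=0$ and (3.6) holds.

Let $\theta>\theta_1$. The polynomial $p(t)/(\theta_1-t)$ is orthogonal to $p$, so

$$\int_{t>\theta_1}\frac{p^2}{t-\theta_1}\,d\nu=\int_{t<\theta_1}\frac{p^2}{\theta_1-t}\,d\nu\le\frac{\|E_{\theta_1}g\|^2}{\theta_1+\lambda}.$$

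Together with $(t+\lambda)^2\ge4(t-\theta_1)(\theta_1+\lambda)$, this yields

$$\|v\|\le\frac{\|E_{\theta_1}g\|}{2(\theta_1+\lambda)}\le\frac{\theta_1\|E_{\theta_1}\hat x\|+\varepsilon}{2(\theta_1+\lambda)}\le\tfrac12\|E_\theta\hat x\|+\tfrac12\varepsilon M,$$

which proves (3.6).

For (3.7), we use $H(x-\hat x)=e-\lambda x-r$ and $\lambda\|x\|=\phi_\ell(\beta)^{1/2}$. It suffices to show that

$$\int_{t>\theta}\frac{p^2}{t^2}\,d\nu\le\frac{16m_\ell^2}{\theta^2}. \tag{3.8}$$

We may assume that $f_\ell\ne0$. Let $P=p(-\theta)P_\ell/P_\ell(-\theta)$. Then $(P-p)/(t+\theta)$ is a polynomial of degree less than $\ell$, and is thus orthogonal to $p$. Since $0<p(-\theta)\le\exp(\theta S_\ell)\le\exp(1)$ and $P_\ell(-\theta)\ge1$, we obtain

$$\int\frac{p^2}{t+\theta}\,d\nu\le\int\frac{P^2}{t+\theta}\,d\nu\le\frac{\exp(2)\,m_\ell^2}{\theta}.$$

Now (3.8) follows from $t^{-2}\le2/(\theta(t+\theta))$ for $t>\theta$. □

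## 4 Error bounds for the computed solution

From $\|E_\theta\hat x\|\le\exp(1)\|\exp(-H/\theta)\hat x\|$ we get

$$\inf_{\theta>0}\left\{\tfrac32\|E_\theta\hat x\|+\frac{A\delta}{\theta}\right\}\le A\,\Omega(\delta),\qquad A\ge5. \tag{4.1}$$

Moreover, if $\delta\ge\varepsilon$ and $\|Hy-g\|\le\eta\delta$, then

$$\|(I-E_\theta)(y-\hat x)\|\le\frac{\|H(y-\hat x)\|}{\theta}\le\frac{2\eta\delta}{\theta}. \tag{4.2}$$

**Theorem 4.1.** *Assume (1.1), and let $\delta>\varepsilon$ and $\eta>1$. Method 1 terminates, and its output $x_\ell$ satisfies*

$$\|x_\ell-\hat x\|\le5\eta\,\Omega(\delta)+\frac{3\varepsilon\|\hat x\|}{2(\delta-\varepsilon)}. \tag{4.3}$$

*In particular, for $\delta=\varepsilon^s$ with $0<s<1$,*

$$\lim_{\varepsilon\searrow0}\ \sup_{\|e\|\le\varepsilon}\|x_\ell-\hat x\|=0.$$

*If the number of steps satisfies $2\varepsilon\sqrt\ell\le\kappa\delta$, then*

$$\|x_\ell-\hat x\|\le C\,\Omega(\delta), \tag{4.4}$$

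*where $C$ depends only on $\eta$.*

*Proof.* If $\|g\|\le\delta$, then (4.1) and (4.2) with $y=0$ give $\|\hat x\|\le5\eta\,\Omega(\delta)$, and both bounds hold.

Let $\|g\|>\delta$. At every step $j$, (2.1) and (2.2) give $\delta\le\varepsilon+\|\hat x\|/\beta_j$, that is,

$$\beta_j\le\beta_*:=\frac{\|\hat x\|}{\delta-\varepsilon}.$$

By the formula for $p$, the norm of $r$ is nondecreasing in $\beta$. At step $j$ it is therefore at most the $j$th conjugate gradient residual norm for the boundedly invertible operator $H+\beta_*^{-1}I$. The latter tends to zero, so by (3.2) the test (2.3) is eventually passed. Now (3.6) with $M\le\beta_*$, together with (4.2) and (4.1), gives (4.3).

For $1\le j<\ell$ the test failed. Hence $f_j\neq0$, and (3.2) and (3.3) show that $c_j>\kappa\delta$. Also $c_0=\|g\|>\kappa\delta$. By (3.4),

$$m_k>\frac{\kappa\delta}{\sqrt{k+1}},\qquad 0\le k<\ell. \tag{4.5}$$

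If $2\varepsilon\sqrt\ell\le\kappa\delta$, then $m_{\ell-1}>2\varepsilon$, and Proposition 3.1 gives $\varepsilon M\le\varepsilon S_\ell\le C_2\Omega(\delta)$. Using this bound in (3.6) proves (4.4). □

**Remark 4.1.** The condition for (4.4) can be checked at the end of a computation. The proof of (4.3) also applies to the exact solution $x_\beta$ with $\|Hx_\beta-g\|=\delta$: take $\eta=1$, $M=\beta$, $\tilde q(t)=1/(t+\lambda)$, and $v=0$. This recovers [11, Theorem 2.2].

*Proof of the upper bounds in Theorem 2.1.* Since $\|\hat x\|\le1$ and $\delta\ge2\varepsilon$, the upper bound in (2.7) follows from (4.3) and (3.1).

For (2.6) we use the Fejér polynomial $F$ of degree $N-1$, defined by

$$F(\sin^2\varphi)=\Big(\frac{\sin N\varphi}{N\sin\varphi}\Big)^2.$$

It satisfies $F(0)=1$ and $0\le F(t)\le\min\{1,1/(N^2t)\}$ on $(0,1]$. By (2.4), the spectrum of $H$ above $\sigma_N$ consists of at most $N-1$ eigenvalues $t_i$. Put

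$$P(t)=F(t/\sigma_N)^{\lceil\mu+1\rceil}\prod_i(1-t/t_i).$$

Then $P(0)=1$, and the degree $k$ of $P$ satisfies $k+1\le(\mu+3)N$. On the spectrum of $H$ we have $0\le P\le1$ and $t^{\mu+1}P(t)\le(\sigma_N/N^2)^{\mu+1}\le\varepsilon$. Consequently,

$$m_k\le\|P(H)e\|+\|P(H)H^{\mu+1}w\|\le2\varepsilon\le\frac{\kappa\delta}{\sqrt{k+1}}.$$

Comparison with (4.5) shows that the method stops at some $\ell\le k$. Thus $2\varepsilon\sqrt\ell\le\kappa\delta$, and (4.4) and (3.1) complete the proof. □

The factor $\sqrt{k+1}$ in (4.5) is the source of the restriction on $\delta$. It disappears if we test $m_\ell$ itself, as Hanke [6, 7] does for the unshifted iteration. The number $m_\ell^2$ is the weight at the origin of the Gauss–Radau rule in [11, Proposition 3.3]. It can be computed without further products with $H$ from (3.4) and $c_j=\|g\|\,\|f_j\|\,|e_j^TT_j^{-1}e_1|$.

**Theorem 4.2.** *Assume (1.1), and let $\delta\ge\varepsilon$ and $\eta>1$. Let $\ell\ge0$ be the first index with $m_\ell\le\eta\delta$. Then $\ell$ is finite, $x_\ell$ is well defined, and*

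$$\|x_\ell-\hat x\|\le C\,\Omega(\delta),$$

*where $C$ depends only on $\eta$. For $\delta>\varepsilon$, the index $\ell$ does not exceed that of Method 1. For $\delta=\varepsilon$, the error is at most $CR(\varepsilon)$ for every $\hat x$, and it is $O(\varepsilon^{\mu/(\mu+1)})$ under (1.2) for every $\mu>0$.*

*Proof.* If $\|g\|\le\eta\delta$, then $\ell=0$, and (4.1) and (4.2) apply. Otherwise $H\ne0$ and

$$m_k\le\|(I-H/\|H\|)^kg\|\to\|g_0\|<\eta\delta.$$

The sequence $m_k$ is constant once the Lanczos process ends. Hence $\ell$ is finite and $T_\ell$ exists.

We have $m_{\ell-1}>\eta\delta$ and $\|e\|\le\delta$. Proposition 3.1, with $\delta$ in place of $\varepsilon$, shows that $T_\ell$ is positive definite and that $\delta S_\ell\le C_\eta\Omega(\delta)$. In particular, (2.2) has a root. Given $\theta>0$, apply (3.6) and (3.7) at $\min\{\theta,1/S_\ell\}$ to obtain

$$\|x_\ell-\hat x\|\le\tfrac32\|E_\theta\hat x\|+\tfrac32\delta S_\ell+6\eta\delta\Big(\frac1\theta+S_\ell\Big).$$

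By (4.1), the error is at most $(6\eta+8\eta C_\eta)\Omega(\delta)$. The remaining claims follow from $m_j\le\|Hx_j-g\|$, from $\Omega\le R$, and from (3.1). □

## 5 Examples and lower bounds

We take $\gamma=2^{-\mu-2}$ and

$$\delta_0=\min\left\{\frac{\gamma}{4\eta},\ \big(\min\{\sigma_2,\tfrac14\}\big)^{\mu+1}\right\}.$$

In Examples 5.1 and 5.2 we assume that $2\varepsilon\le\delta\le\delta_0$.

**Example 5.1.** Let $t=(\kappa\delta)^{1/(\mu+1)}$, so that $t\le\min\{\sigma_2,1/4\}$. Take $H=\operatorname{diag}(1,t)$, $w=(1/2,1/2)^T$, and $e=0$. Then $\hat x=(1/2,t^\mu/2)^T$ and $g=(1/2,\kappa\delta/2)^T$.

At the first step, $\theta_1$ is the Rayleigh quotient of $g$, so $\theta_1\ge1/2$, and $x_1=g/(\theta_1+\lambda)$. The Rayleigh quotient minimizes $\|(H-\theta I)g\|$ over $\theta$. Hence

$$\|r\|\le2\|(H-\theta_1I)g\|\le2\|(H-I)g\|\le\kappa\delta,$$

and Method 1 stops. The second component of $x_1$ is at most $\kappa\delta=t^{\mu+1}$. Therefore

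$$W(\varepsilon,\delta)\ge t^\mu(\tfrac12-t)\ge\tfrac14(\kappa\delta)^{\mu/(\mu+1)}.$$

This is the lower bound in (2.6), and it accounts for the first term in (2.7). □

The second term in (2.7) arises when the unshifted residuals never become small. The test can then be passed only through the shift, which amplifies the noise in the null space.

**Proposition 5.1.** *Let $\varepsilon<\delta<\|g\|$, and suppose that $c_j\ge2\eta\delta$ for every $j\ge1$ with $f_j\ne0$. Then the output of Method 1 satisfies*

$$\|x_\ell-\hat x\|\ge\frac{\|g_0\|\,\|\hat x\|}{3\delta}.$$

*Proof.* At termination $\|r\|\le\eta\delta$. Either $r=0$, or (3.3) gives $0<p(0)\le1/2$. Since $E_0r=p(0)g_0$, we have $\|E_0r\|\le\|g_0\|/2$ in both cases. Applying $E_0$ to $(H+\lambda I)x_\ell=g-r$ gives $\|E_0x_\ell\|\ge\beta_\ell\|g_0\|/2$. Now $\beta_\ell=\|x_\ell\|/\delta$ and $E_0\hat x=0$, so

$$\|x_\ell-\hat x\|\ge\frac{\|g_0\|}{2\delta}\big(\|\hat x\|-\|x_\ell-\hat x\|\big).$$

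Solve for the error and use $\|g_0\|\le\delta$. □

**Example 5.2.** Assume that $7\eta\delta\le\varepsilon\sqrt N$. Conjugate gradient residual norms can be prescribed by means of a tridiagonal matrix; see, e.g., Meurant [10]. We make them constant, and must also secure (1.1), (1.2), and (2.4). Put

$$D=2\eta\delta,\qquad d=D/\gamma\le\tfrac12,\qquad n=\lceil D^2/\varepsilon^2\rceil,\qquad h=\sigma_{n+1}/16.$$

Number the coordinates of $\mathbb R^{n+1}$ from $0$ to $n$. Let $g=\gamma e_0$, and define the symmetric matrix $H$ by

$$y^THy=\tfrac12(y_0+dy_1)^2+h\sum_{i=1}^{n-1}(y_i+y_{i+1})^2.$$

*The spectrum.* The first term has rank one, and the second has norm at most $4h$. Thus the largest eigenvalue lies in $[1/2,7/8]$ and all others are at most $\sigma_{n+1}/4$. This gives (2.4).

The null space is spanned by $z=(d,-1,1,-1,\dots)^T$. Hence $\|g_0\|^2=D^2/(n+d^2)$, and so $\varepsilon/2\le\|g_0\|\le\varepsilon$. We take $e=g_0$ and $\hat x=H^\dagger g$, where $H^\dagger$ is the pseudo-inverse. Then (1.1) holds, and $\|\hat x\|\ge\|H\hat x\|\ge\gamma-\varepsilon\ge\gamma/2$.

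*The source condition.* For $y\perp z$, let $v=y+y_1z$. Then $v_1=0$, so $v_k^2\le(k-1)\sum_{i=1}^{n-1}(v_i+v_{i+1})^2$ for $k\ge1$. It follows that

$$\|y\|^2+ny_1^2\le\|v\|^2\le\frac{n^2}{h}\,v^THv=\frac{n^2}{h}\,y^THy.$$

Every positive eigenvalue is therefore at least $h/n^2$. The choice $y=H^\dagger e_1$, for which $y^THy=y_1$, gives $e_1^TH^\dagger e_1\le n/h$.

If $Hu=tu$ with $t\le1/4$, then the first row reads $(u_0+du_1)/2=tu_0$, whence $|u_0|\le2d|u_1|$. Let $w=(H^\dagger)^{\mu+1}g$, so that $\hat x=H^\mu w$. Summing over orthonormal eigenpairs $(t,u)$, and treating the largest eigenvalue separately, we find

$$\|w\|^2\le\gamma^22^{2\mu+2}+4D^2\sum_{0<t\le1/4}\frac{u_1^2}{t^{2\mu+2}}\le\frac14+4D^2\Big(\frac{n^2}h\Big)^{2\mu+1}\frac nh\le\frac14+4\varepsilon^2\Big(\frac{n^2}h\Big)^{2\mu+2}.$$

Since $n\le5\eta^2\delta^2/\varepsilon^2$, our assumption gives $8n<N$. The minimality of $N$ in (2.5) then yields

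$$\varepsilon<\Big(\frac{\sigma_{8n}}{64n^2}\Big)^{\mu+1}\le\Big(\frac h{4n^2}\Big)^{\mu+1}.$$

Hence $\|w\|^2\le1/2$, and (1.2) holds.

*The residuals.* The matrix $H$ is tridiagonal with positive off-diagonal entries. Thus $\mathcal K_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$, and $f_j\ne0$ exactly for $j\le n$. For $1\le j\le n$, the vector $\pi_j(H)g$ lies in $\mathcal K_{j+1}$ and is orthogonal to $\mathcal K_j$, so it is a multiple of $e_j$. Its inner product with $z$ equals $z^Tg=D$. Therefore $c_j=D$, and Proposition 5.1 gives

$$W(\varepsilon,\delta)\ge\frac{\gamma}{12}\,\frac{\varepsilon}{\delta}.$$

Together with Example 5.1, this proves the lower bound in (2.7) and completes the proof of Theorem 2.1. □

The matrix in Example 5.2 depends on $\varepsilon$. For $a=0$, the slow convergence above $s_*$ also occurs for one fixed operator and one fixed solution.

**Example 5.3.** Let $1-1/(4\mu+4)<s<1$, and choose $\alpha>2\mu+1$ with $1-1/(2\alpha+2)<s$. On $\mathbb R\oplus L^2((0,1),t^\alpha dt)$, define

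$$H(\xi,y(t))=(0,ty(t)),\qquad \hat x=(0,1/t),\qquad e=(\varepsilon,0).$$

Then $\hat x$ is in the range of $H^\mu$. The orthonormal Jacobi polynomials $Q_j$ for $t^\alpha dt$ satisfy

$$Q_j(0)^2=(2j+\alpha+1)\binom{j+\alpha}{j}^2\asymp(j+1)^{2\alpha+1};$$

see [15, Chapter IV]. With $L_k=\sum_{j\le k}Q_j(0)^2\asymp(k+1)^{2\alpha+2}$, we have $m_k^2=\varepsilon^2+1/L_k$. By (3.4), for $k\ge1$,

$$c_k^2=\frac{(1+\varepsilon^2L_k)(1+\varepsilon^2L_{k-1})}{Q_k(0)^2},\qquad\text{so that}\qquad c_k\asymp k^{-\alpha-1/2}+\varepsilon^2k^{\alpha+3/2}.$$

The two terms balance at $k=\varepsilon^{-1/(\alpha+1)}$. Thus all $c_k$ exceed a fixed positive multiple of $\varepsilon^{1-1/(2\alpha+2)}$, and hence exceed $2\eta\varepsilon^s$ for small $\varepsilon$. Proposition 5.1 with $\delta=\varepsilon^s$ shows that $\|x_\ell-\hat x\|\ge\varepsilon^{1-s}\|\hat x\|/3$ for all sufficiently small $\varepsilon$. □

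## 6 Conclusion and discussion

Under (1.2) and (2.4), the worst-case accuracy of Method 1 is decided by the size of $\delta$ relative to $\varepsilon\sqrt N$. When $\delta$ is a sufficiently large multiple of this level, the Krylov subspace limits the amplification of the noise, and the saturation of Lavrentiev regularization does not appear. This supports the explanation that the authors of [11] give for their experiments. When $\delta$ is a sufficiently small multiple, the test (2.3) may be passed too late, and the term $\varepsilon/\delta$ is unavoidable. The Gauss–Radau test removes this term without additional Lanczos steps. With $\delta=\varepsilon$ it attains the optimal order that is known for unshifted conjugate gradient methods.

All results assume exact arithmetic. They do not decide the borderline case $s=s_*$, and they do not cover the range-restricted Method 2 of [11].
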